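# Screening Profiles of Functional Dynamic Targets: Complete Graphical Constraints and the Distance Effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable screening measures how much of the variation of a target curve is explained by each factor alone. This paper determines which outcomes of screening a given causal graph can produce. For every directed acyclic graph, with or without hidden variables, we show that the attainable explained covariance matrices are described exactly by one semidefinite system. The attainable proportions of explained variance form a polytope with 0/1 vertices. A curve can refute a graph that none of its linear summaries refutes. We also find all attainable rankings of the factors: the graph forces association to decrease across a single separating variable, but imposes no decrease with distance as such. Finally, we show that checking a vector of proportions against a graph is NP-complete, and is polynomial when the target has a bounded number of root causes.

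**Keywords:** variable screening; functional dynamic target; distance effect; Hoeffding decomposition; causal compatibility

## 1. Introduction

A search for the causes of a growth curve or a learning curve often begins by examining the candidate factors one at a time. Zhao, Yang and He [1] build two causal discovery methods on this step. They compare the mean curves across the levels of each factor, retain the significant factors, and use the strength of association to order the later tests. They also warn of a *distance effect*, in which the association between a cause and the target fades along a long causal path.

These ideas treat the screening statistics as evidence about the graph. We ask how much evidence they contain: *given a causal graph, exactly which values can the screening statistics take together?* There are three difficulties.

First, the factors are dependent. For independent inputs, explained variances are governed by the Hoeffding decomposition [2,3] and the variance drop inequality [4]. Beigi and Gohari [5] study related inequalities for a fixed joint distribution of dependent inputs. Chaudhuri [6] gives sufficient conditions for comparing squared correlations in Gaussian graphical models, with a detailed treatment of trees. Our question concerns an arbitrary graph and all mechanisms on it.

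Second, it is harder to show that a list of constraints is complete than to derive one. Steudel and Ay [7] bound weighted sums of mutual informations with a childless target in terms of common ancestors, and entropic methods give further necessary conditions [8]. The inflation technique decides the compatibility of a full distribution, but through an infinite hierarchy [9]. The closest exact result is that of Kela et al. [10]. They characterize covariance matrices by a semidefinite decomposition when every edge points from a hidden root to an observed variable. Such graphs contain no causal path through an observed factor, so they cannot express the distance effect.

Third, the target is a curve. Each factor therefore explains a covariance matrix, and a solution for scalar targets does not determine the solution for matrices.

In this paper, we overcome these difficulties with one graphical notion, the bottleneck. It gives one matrix inequality for each observed variable. To show that there are no other constraints, we build mechanisms in which a factor passes a signal on without being associated with it. The tools for this construction, additive shares and one-time pads, come from secure message transmission [11]. In particular, protecting a relay by a key that bypasses it is an idea from secure network coding [12]. Evans [13] uses related parity constructions in causal models.

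Our contributions are as follows:

- We characterize the attainable screening statistics of a functional target for every graph, allowing hidden variables (Theorem 1).
- We show that the attainable scalar scores form a 0/1 polytope, every point of which arises from discrete factors (Theorem 2).
- We determine all attainable rankings, and hence the part of the distance effect that is due to the graph (Theorem 3).
- We give an algorithm for checking compatibility and determine the complexity of the scalar problem (Theorem 4).

All proofs are in Appendix A.

## 2. Preliminary

Let $\mathcal G$ be a directed acyclic graph (DAG). We write $Pa(V)$ and $An(V)$ for the parents and ancestors of a vertex $V$, and $An(S)=\bigcup_{V\in S}An(V)$ for a set $S$. Every vertex is its own ancestor and descendant, and its other ancestors are called *proper*. A *root* has no parents. We use d-separation and faithfulness in their usual senses [14]. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A^+$ is the Moore–Penrose inverse.

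We use three published results.

1. **Hoeffding decomposition [2,3].** A centered, square-integrable, vector-valued function of finitely many independent variables $(\varepsilon_V)$ equals $\sum_{S\ne\emptyset}f_S$. Here $f_S$ depends only on $\varepsilon_S=(\varepsilon_V)_{V\in S}$, and $E[f_S\mid\varepsilon_T]=0$ unless $S\subseteq T$. In particular, the terms are uncorrelated.
2. **Faithful distributions [15].** For any DAG and any finite state spaces of size at least two, almost every choice of conditional probability tables is faithful.
3. **Fractional coloring [16].** The stable set polytope $\mathrm{STAB}(\Gamma)$ of an undirected graph $\Gamma$ is the convex hull of the indicator vectors of its stable sets. Given $\Gamma$ and a rational $t>0$, it is NP-hard to decide whether the fractional chromatic number is at most $t$, that is, whether $(1/t,\dots,1/t)\in\mathrm{STAB}(\Gamma)$.

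## 3. The Screening Profile of a Functional Dynamic Target

Let $\mathcal G$ have vertex set $\mathbf V\cup\{\mathbf Y\}$. The target $\mathbf Y\in\mathbb R^q$ records a curve at $q$ time points and has no children. The factors in $\mathbf X\subseteq\mathbf V$ are observed, and the others are hidden. In [1], $\mathbf X=\mathbf V$.

**Definition 1.** A *model* on $\mathcal G$ consists of equations
$$V=F_V(Pa(V),\varepsilon_V)\quad(V\in\mathbf V),\qquad \mathbf Y=m(Pa(\mathbf Y))+\varepsilon_{\mathbf Y}.$$
The noises are independent, the factors take values in standard Borel spaces, $E\varepsilon_{\mathbf Y}=0$, and $E\|\mathbf Y\|^2<\infty$. The *screening profile* of the model is the family
$$\Sigma_X=\operatorname{Cov}(E[\mathbf Y\mid X]),\qquad X\in\mathbf X\cup\{\mathbf Y\}.$$
Thus $\Sigma_{\mathbf Y}=\operatorname{Cov}(\mathbf Y)$. When $\Sigma_{\mathbf Y}\neq0$, the *score* of $X$ is $s_X=\operatorname{tr}\Sigma_X/\operatorname{tr}\Sigma_{\mathbf Y}$.

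The matrix $\Sigma_X$ is the covariance of the mean curves across the levels of $X$. The test in [1] compares separate curve fits at these levels with a pooled fit. If the fitted family contains the conditional and overall mean curves, fitting separately reduces the population residual sum of squares by exactly the fraction $s_X$.

We call a model *regular* if its factors have finitely many levels and a strictly positive distribution, $\varepsilon_{\mathbf Y}$ is nondegenerate Gaussian, and the joint distribution is faithful to $\mathcal G$.

**Definition 2.** An observed factor $Z$ is a *bottleneck* of a vertex $X$ if $Z$ is a proper ancestor of $X$ and every directed path from $An(Z)$ to $X$ contains $Z$. Let $B(X)$ consist of the bottlenecks of $X$ that are not proper ancestors of another bottleneck of $X$. Define
$$\mathcal S(X)=\{S:\ \emptyset\ne S\subseteq An(X)\cap An(\mathbf Y),\ \ S\not\subseteq An(Z)\text{ for every }Z\in B(X)\}.$$

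For example, an observed root is a bottleneck of each of its other descendants. Informally, a set $S$ labels the part of the target that is generated jointly by the noises in $S$. The family $\mathcal S(X)$ lists the parts that $X$ can explain without any one of its bottlenecks explaining them first.

## 4. A Complete Characterization of Screening Profiles

Our main result is the following.

**Theorem 1.** *Positive semidefinite $q\times q$ matrices $(\Sigma_X)_{X\in\mathbf X\cup\{\mathbf Y\}}$ form the screening profile of a model on $\mathcal G$ if and only if there are matrices $W_S\succeq0$, indexed by the nonempty sets $S\subseteq An(\mathbf Y)$, such that $\sum_SW_S=\Sigma_{\mathbf Y}$ and*
$$\Sigma_X\ \preceq\ \sum_{Z\in B(X)}\Sigma_Z+\sum_{S\in\mathcal S(X)}W_S\qquad\text{for every }X\in\mathbf X\cup\{\mathbf Y\}.\tag{1}$$

The construction for Theorem 1 uses continuous factors. For scores, discrete factors suffice, and only the amplitude of the curve needs to vary.

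**Theorem 2.** *Let $\mathcal P(\mathcal G)$ be the set of score vectors of models on $\mathcal G$.*

1. *A vector $s\ge0$ with $s_{\mathbf Y}=1$ belongs to $\mathcal P(\mathcal G)$ if and only if some probability vector $(w_S)_{\emptyset\ne S\subseteq An(\mathbf Y)}$ satisfies*
$$s_X\ \le\ \sum_{Z\in B(X)}s_Z+\sum_{S\in\mathcal S(X)}w_S\qquad\text{for every }X\in\mathbf X\cup\{\mathbf Y\}.\tag{2}$$
2. *For any nonzero curve $g\in\mathbb R^q$, every point of $\mathcal P(\mathcal G)$ is attained with finitely many levels per factor and a mean function $m=\alpha(Pa(\mathbf Y))\,g$, where $\alpha>0$.*
3. *The set $\mathcal P(\mathcal G)$ is a polytope whose vertices have coordinates in $\{0,1\}$.*

The Logistic, Gompertz, Richards, Hossfeld and Double-Logistic families are closed under positive scaling. Each therefore attains the whole polytope, with all conditional mean curves inside the family. Faithfulness and discreteness, which are assumed in [1], also add no closed constraint.

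**Proposition 1.** *Every screening profile is a limit of profiles of regular models. Every score vector is a limit of score vectors of regular models with $m=\alpha g$ and $\alpha>0$.*

The next example shows that Theorem 1 is stronger than all of its scalar versions together.

**Example 1.** Let $X_1\to X_2$ and $X_3\to X_4$, with all four factors observed and parents of $\mathbf Y$. Then $B(X_2)=\{X_1\}$, $B(X_4)=\{X_3\}$ and $B(\mathbf Y)=\{X_1,X_3\}$. Theorem 1 reduces to the existence of matrices $A,A'$ with
$$\Sigma_{X_1},\Sigma_{X_2}\preceq A,\qquad \Sigma_{X_3},\Sigma_{X_4}\preceq A',\qquad A+A'\preceq\Sigma_{\mathbf Y}.$$
Take $q=2$, $\Sigma_{\mathbf Y}=I$ and $\Sigma_{X_i}=0.55\,v_iv_i^\top$, where $(v_1,v_2)$ and $(v_3,v_4)$ are orthonormal bases at an angle of $45^\circ$.

For $i\le2<j$, the largest eigenvalue of $\Sigma_{X_i}+\Sigma_{X_j}$ is $0.55(1+1/\sqrt2)<1$. Hence the profile of every linear summary $c^\top\mathbf Y$ is compatible with the graph, and so is the score vector. However, the matrix conditions require $\operatorname{tr}A+\operatorname{tr}A'\ge2.2>\operatorname{tr}I$. The curve thus refutes the graph.

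For a polytree of factors, the system (2) reduces to one inequality. Making every factor a parent of $\mathbf Y$ covers the case of unknown direct causes, since $m$ may ignore any of its arguments.

**Corollary 1.** *Suppose that all factors are observed, the graph on them has a forest as its skeleton, and $Pa(\mathbf Y)=\mathbf X$. Nonnegative scores $(s_X)_{X\in\mathbf X}$ are attainable if and only if*
$$\sum_{X\in\mathbf X}\max\Big\{0,\ s_X-\sum_{Z\in Pa(X)}s_Z\Big\}\le1.$$
*For attainable scores, the left side is the least possible value of $\operatorname{tr}\operatorname{Cov}(m)/\operatorname{tr}\Sigma_{\mathbf Y}$.*

For genetic markers that form a Markov chain, the total ascent of the scores along the chromosome, starting from zero, is therefore a sharp lower bound on the proportion of variance that the markers explain jointly.

## 5. Rankings and the Distance Effect

Let $\mathbf X_{sig}$ be the set of observed factors that have a common ancestor with $\mathbf Y$. All other observed factors have score zero.

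**Theorem 3.** *Let $X_1,\dots,X_k$ be an ordering of $\mathbf X_{sig}$. Some regular model has $s_{X_1}>\dots>s_{X_k}>0$ if and only if there is no pair $i<j$ such that $\{X_j\}$ d-separates $X_i$ from $\mathbf Y$.*

*Moreover, the members of $\mathbf X_{sig}$ that no single observed factor d-separates from $\mathbf Y$ can occur in any relative order in a regular model.*

The ranking thus offers a guarantee in the search for separating sets of size one: only factors with at least the same score need to be tried. Among the factors with no such separator, which include all observed direct causes, it offers none.

**Example 2.** Take layers $L_1,\dots,L_d$ of two observed factors each. Let $Pa(\mathbf Y)=L_1$, and let each factor in $L_j$ have parent set $L_{j+1}$ for $j<d$. The factors in $L_j$ are then at distance $j$ from the target.

Write $L_d=\{R,R'\}$. Every non-root $X$ has $B(X)=\{R,R'\}$. In (2), put weights $s_R$, $s_{R'}$ and $1-s_R-s_{R'}$ on $\{R\}$, $\{R'\}$ and $\{R,R'\}$. This shows that every vector in $[0,1]^{\mathbf X}$ with $s_R+s_{R'}\le1$ is attainable. By Proposition 1, scores can increase strictly with distance in a regular model, however large $d$ is.

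## 6. An Algorithm for Checking Compatibility

The systems (1) and (2) have exponentially many unknowns, but most of them can be omitted.

**Algorithm 1.** Compatibility of a screening profile with a graph

**Require:** $\mathcal G$, $\mathbf X$, and a candidate profile or score vector.
**Ensure:** Whether some model on $\mathcal G$ attains it.

1. Find the bottlenecks by deleting each $Z\in\mathbf X$ in turn and checking which of its descendants remain reachable from $An(Z)\setminus\{Z\}$. Form the sets $B(X)$.
2. List the nonempty sets $S\subseteq An(\mathbf Y)$ that contain at most one non-root.
3. Return whether the system in Theorem 1, or Theorem 2, has a solution supported on these sets.

**Theorem 4.** *Let $r$ be the number of roots in $An(\mathbf Y)$.*

1. *Algorithm 1 is correct and uses at most $2^r(|\mathbf V|+1)$ sets. For rational scores, it runs in time $2^{O(r)}$ times a polynomial in the input size.*
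2. *Deciding whether $s\in\mathcal P(\mathcal G)$ is NP-complete, even without hidden variables. Every stable set polytope occurs as a face of some $\mathcal P(\mathcal G)$.*

## 7. Discussion and Conclusions

We have described all constraints that a causal graph places on the marginal explained covariances of a functional target. They are determined by ancestral sets and bottlenecks. Decay of association along long paths may be common in applications, but in the absence of a single separating variable it is a property of the mechanisms.

The characterization is specific to explained variance. To see this, let $Z_1,Z_2,Z_3$ be independent fair bits with three children $X_{ij}=Z_i\oplus Z_j$, and let the target encode these children. Each $X_{ij}$ carries half of the entropy of the target, and each $Z_i$ carries none. In contrast, (2) gives $s_{X_{12}}+s_{X_{13}}+s_{X_{23}}\le1$ whenever the $Z_i$ have score zero.

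Our results concern population quantities and have two further limits. The constructions may need many levels, so for a prescribed number of levels the conditions are necessary but need not be sufficient. The inequalities also apply to the true conditional mean curves, and we do not claim them for fits from a misspecified nonlinear family. Characterizations in these two settings remain open.

## Appendix A

### Appendix A.1. Auxiliary Lemmas

**Lemma A1.** *Let $X$ be a vertex.*

1. *The sets $An(Z)$, $Z\in B(X)$, are disjoint, and every bottleneck of $X$ lies in one of them.*
2. *A bottleneck of a bottleneck of $X$ is a bottleneck of $X$.*
3. *If $D$ is a set of bottlenecks of $X$, then in every model $X$ is a function of $D$ and the noises of $An(X)\setminus An(D)$.*

**Proof of Lemma A1.** If two bottlenecks have a common ancestor, a directed path from that ancestor to $X$ contains both. One is then an ancestor of the other, and Statement 1 follows from the definition of $B(X)$.

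Let $Z$ be a bottleneck of $U$, and $U$ a bottleneck of $X$. A directed path from $An(Z)$ to $X$ contains $U$, and its part ending at $U$ contains $Z$. This proves Statement 2.

Let $U\in An(X)\setminus An(D)$, and suppose that $U$ has a parent $P\in An(Z)$ with $Z\in D$. A path $P\to U\to\cdots\to X$ contains $Z$. Since $U\notin An(Z)$, we have $P=Z$. Substituting the structural equations recursively proves Statement 3. □

The next lemma moves a message through the graph. Each vertex computes a *record* from its parents' records and its own fresh randomness. The sender may also use the message. A vertex need not keep in its record the inputs that it used.

**Lemma A2.** *Let $u$ be a proper ancestor of $X$, and let $\mathbb K$ be a finite cyclic group or a torus. A message $a\in\mathbb K$ available at $u$ can be transmitted so that $X$ can compute it from its parents' records. The record of each observed vertex $U$ has a distribution that does not depend on $a$, unless $U$ is both a bottleneck of $X$ and a descendant of $u$.*

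**Proof of Lemma A2.** Let $T$ be the set of observed vertices other than $X$ that lie on a directed path from $u$ to $X$ and are not bottlenecks of $X$. If $T$ is empty, copy $a$ along one such path, without recording it at $X$.

Otherwise, let $u$ draw shares $(a_U)_{U\in T}$ uniformly subject to $\sum_Ua_U=a$. Fix $U\in T$. Since $U$ is not a bottleneck, some proper ancestor $P$ of $U$ has a directed path to $X$ that avoids $U$. Let $P$ draw a uniform pad $\kappa_U$, and proceed as follows:

- Copy $a_U$ along a path from $u$ to $U$, and $\kappa_U$ along a path from $P$ to $U$. Record neither at $U$.
- Record $a_U+\kappa_U$ at $U$, and copy it along a path to $X$.
- Copy $\kappa_U$ along the path from $P$ to $X$ that avoids $U$.

Do this for every $U\in T$ with independent pads. The vertex $X$ records nothing, but it can recover every share and hence $a$.

The record of $U\in T$ is a function of $a_U+\kappa_U$ and $(a_{U'},\kappa_{U'})_{U'\ne U}$. These variables are jointly uniform for every value of $a$. A vertex that is not a descendant of $u$ records only pads, and a vertex that is not a proper ancestor of $X$ records nothing. The remaining observed vertices are the stated exceptions. □

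### Appendix A.2. Proofs of the Main Results

**Proof of Theorem 1.** *Necessity.* Let $\mathbf Y-E\mathbf Y=\sum_Sf_S$ be the Hoeffding decomposition in the noises of $An(\mathbf Y)$. Put $W_S=\operatorname{Cov}(f_S)$, so that $\sum_SW_S=\Sigma_{\mathbf Y}$.

Fix $X\in\mathbf X\cup\{\mathbf Y\}$. Let $\mathcal F$ be generated by $B(X)$ and the noises of $An(X)\setminus An(B(X))$. By Lemma A1, $X$ is $\mathcal F$-measurable, and
$$\mathbf Y-E\mathbf Y=\sum_{Z\in B(X)}g_Z+h+h',\qquad g_Z=\sum_{S\subseteq An(Z)}f_S,\qquad h=\sum_{S\in\mathcal S(X)}f_S,$$
where $h'$ collects the terms with $S\not\subseteq An(X)$. Since $\mathcal F\subseteq\sigma(\varepsilon_{An(X)})$, we have $E[h'\mid\mathcal F]=0$.

The pair $(g_Z,Z)$ is independent of the other generators of $\mathcal F$, and $g_Z=E[\mathbf Y\mid\varepsilon_{An(Z)}]-E\mathbf Y$. Therefore
$$E[g_Z\mid\mathcal F]=E[g_Z\mid Z]=E[\mathbf Y\mid Z]-E\mathbf Y.$$
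These vectors are independent for different $Z\in B(X)$. They are uncorrelated with $E[h\mid\mathcal F]$, because $E[h\mid\varepsilon_{An(Z)}]=0$ implies $E[h\mid Z]=0$. Hence
$$\Sigma_X\preceq\operatorname{Cov}(E[\mathbf Y\mid\mathcal F])=\sum_{Z\in B(X)}\Sigma_Z+\operatorname{Cov}(E[h\mid\mathcal F])\preceq\sum_{Z\in B(X)}\Sigma_Z+\operatorname{Cov}(h).$$
This is (1).

*Sufficiency.* A set containing $\mathbf Y$ belongs to $\mathcal S(\mathbf Y)$ and to no other $\mathcal S(X)$. We may thus move the weights of all such sets to $\{\mathbf Y\}$ and discard the other sets containing $\mathbf Y$. Write $C_X$ for the right side of (1).

**Step 1. The intended conditional means.** Take independent vectors $\xi_S\sim N(0,W_S)$, and put $\xi=\sum_S\xi_S$. For $X\in\mathbf X$ in topological order, define
$$N_X=\sum_{Z\in B(X)}M_Z+\sum_{S\in\mathcal S(X)}\xi_S,\qquad M_X=\Sigma_XC_X^+N_X+\zeta_X,\tag{A1}$$
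where the $\zeta_X\sim N(0,\Sigma_X-\Sigma_XC_X^+\Sigma_X)$ are new independent vectors. This covariance is positive semidefinite because it is a Schur complement of
$$\begin{pmatrix}C_X&\Sigma_X\\ \Sigma_X&\Sigma_X\end{pmatrix}=\begin{pmatrix}C_X-\Sigma_X&0\\0&0\end{pmatrix}+\begin{pmatrix}\Sigma_X&\Sigma_X\\ \Sigma_X&\Sigma_X\end{pmatrix}\succeq0.$$
Each $M_X$ is centered and depends only on the $\xi_S$ with $S\subseteq An(X)$ and the $\zeta_U$ with $U\in An(X)$. We prove by induction that
$$\operatorname{Cov}(M_X)=\Sigma_X,\qquad E[\xi\mid M_X]=M_X.\tag{A2}$$

By Lemma A1, the summands of $N_X$ depend on disjoint groups of independent variables. Thus $\operatorname{Cov}(N_X)=C_X$. For $Z\in B(X)$, the induction hypothesis gives $E[\sum_{S\subseteq An(Z)}\xi_S\mid M_Z]=M_Z$. The conditional expectation of $\xi$ given all summands of $N_X$ is therefore $N_X$. As $\zeta_X$ is independent of $\xi$ and these summands, $E[\xi\mid M_X]=E[N_X\mid M_X]$.

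Since $0\preceq\Sigma_X\preceq C_X$, we have $C_XC_X^+\Sigma_X=\Sigma_X$. It follows that $\operatorname{Cov}(N_X,M_X)=\operatorname{Cov}(M_X)=\Sigma_X$. By joint normality, $N_X-M_X$ is independent of $M_X$. This proves (A2).

Define $N_{\mathbf Y}$ by the first formula in (A1). The same argument shows that $N_{\mathbf Y}$ is a conditional expectation of $\xi$ with covariance $C_{\mathbf Y}\succeq\operatorname{Cov}(\xi)$. Hence $N_{\mathbf Y}=\xi$ almost surely.

**Step 2. A model on $\mathcal G$.** Let $\mathbb K=(\mathbb R/\mathbb Z)^q$. For each $S\ne\{\mathbf Y\}$ and $u\in S$, include an independent uniform key $k_{S,u}\in\mathbb K$ in the noise of $u$. Realize $\xi_S$ as a measurable function of $\sum_{u\in S}k_{S,u}$. Include $\zeta_X$ in the noise of $X$, and set $\varepsilon_{\mathbf Y}=\xi_{\{\mathbf Y\}}$.

Use independent instances of Lemma A2 to send the following messages to each $X\in\mathbf X\cup\{\mathbf Y\}$:

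- $M_Z$ from each $Z\in B(X)$, encoded injectively in $\mathbb K$;
- $k_{S,u}$ from $u$, for each $S\in\mathcal S(X)$ and $u\in S\setminus\{X\}$.

Define the value of a factor to be the list of its records, together with $M_X$ if the factor is an observed $X$. By induction in topological order, each value is a function of the parents' values and the factor's own noise. Finally, put $\mathbf Y=N_{\mathbf Y}=\xi$. This has the form $m(Pa(\mathbf Y))+\varepsilon_{\mathbf Y}$.

**Step 3. The profile of this model.** Fix $U\in\mathbf X$, and consider the messages that Lemma A2 may expose to $U$. If $M_Z$ is exposed on its way to $X$, then $U$ is a bottleneck of $X$ and a descendant of $Z\in B(X)$, so $U=Z$. If $k_{S,u}$ is exposed on its way to $X$, then $u\in An(U)$. Moreover, $S\not\subseteq An(U)$, because $S\in\mathcal S(X)$ and $U$ is an ancestor of a member of $B(X)$.

Condition on all keys and all $\zeta$'s. The messages are then fixed, and the transmissions are independent. The conditional law of $U$ therefore depends only on $M_U$ and
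$$K_U=\big(k_{S,u}:\ u\in S\cap An(U),\ S\not\subseteq An(U)\big).$$
The family $K_U$ omits at least one key of every set $S\neq\{\mathbf Y\}$. It is thus independent of the whole collection of $\xi_S$'s and $\zeta$'s. Since $U$ contains $M_U$,
$$E[\mathbf Y\mid U,K_U]=E[\xi\mid M_U,K_U]=E[\xi\mid M_U]=M_U.$$
Hence $E[\mathbf Y\mid U]=M_U$, which has covariance $\Sigma_U$. Also $\operatorname{Cov}(\mathbf Y)=\sum_SW_S=\Sigma_{\mathbf Y}$. □

**Proof of Theorem 2.** Taking traces in (1) shows that (2) is necessary.

Conversely, suppose that (2) holds. Let $c_X$ be its right side, and put $\theta_X=s_X/c_X\in[0,1]$, with $0/0=0$. Repeat the preceding construction in dimension one, with two changes. Let $\xi_S=\pm\sqrt{w_S}$ with equal probabilities, and let
$$M_X=\zeta_XN_X,\qquad\zeta_X\sim\mathrm{Bernoulli}(\theta_X).$$
Then $M_X$ is centered with variance $\theta_Xc_X=s_X$. The centered variable $N_X-M_X$ vanishes on $\{M_X\ne0\}$, so its integral over $\{M_X=0\}$ also vanishes. Hence $E[N_X\mid M_X]=M_X$. This was the only use of normality, so (A2) still holds.

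All messages now have finitely many values. Take $\mathbb K$ to be a cyclic group of sufficiently large even order, and obtain the sign of $\xi_S$ from the parity of the sum of its keys. Steps 2 and 3 give a scalar model with finitely many levels, scores $s$, and a bounded mean function $m_0$. Replace its target by $(\alpha_0+m_0)g/\|g\|$ plus independent Gaussian noise with total variance $w_{\{\mathbf Y\}}$. The scores are unchanged, and the amplitude is positive for large $\alpha_0$. This proves Statements 1 and 2.

For Statement 3, draw a set $S$ from $w$ and independent variables $\zeta_X\sim\mathrm{Bernoulli}(\theta_X)$. Define recursively, for $X\in\mathbf X\cup\{\mathbf Y\}$,
$$b_X=\zeta_X\Big(\sum_{Z\in B(X)}b_Z+\mathbf 1\{S\in\mathcal S(X)\}\Big).$$
By induction, $b_X\ne0$ implies $S\subseteq An(X)$. At most one term in the parentheses is therefore nonzero, and $b_X\in\{0,1\}$. Another induction gives $Eb_X=s_X$, so $b_{\mathbf Y}=1$ almost surely. Each realization of $b$ satisfies (2) with all weight on the drawn set. Thus $s$ is a convex combination of 0/1 points of the convex set $\mathcal P(\mathcal G)$. □

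**Proof of Proposition 1.** *Finitely many levels.* Conditional expectation is an $L^2$ contraction, so we may truncate $m$ and assume that it is bounded. Treat the factors in reverse topological order. When $V$ is reached, its children other than $\mathbf Y$ already have finitely many levels.

Choose increasingly fine finite quantizations $V_n$ that generate $\sigma(V)$. The mechanism of a child of $V$ is its vector of conditional probabilities, or $m$ if the child is $\mathbf Y$. Replace this mechanism by its conditional expectation given $V_n$ and the child's other parents. By martingale convergence, the new mechanisms converge to the old ones in $L^1$ under the old law. Generating both networks in topological order, we can couple their factors to agree with probability tending to one. Their mean functions are uniformly bounded and differ by a quantity tending to zero in probability.

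For every $c\in\mathbb R^q$,
$$c^\top\Sigma_Xc=\operatorname{Var}(c^\top m)-\inf_hE\big(c^\top m-h(X)\big)^2,$$
where $h$ may be restricted by the bound on $|c^\top m|$. The change in this expression tends to zero, both for each factor $X\ne V$ and for $X=V_n$. Under the old law, $\Sigma_{V_n}\to\Sigma_V$ by martingale convergence. We can thus replace $V$ by $V_n$ with an arbitrarily small change in the profile. For score vectors, this step is unnecessary by Theorem 2.

*Faithfulness.* Give every factor at least two levels by adding unused ones. Replace $\varepsilon_{\mathbf Y}$ by Gaussian noise with a nearby positive definite covariance $\Omega$. The profile is continuous in the probability tables and the values of $m$. The positive tables and the values of $m$, or of $\alpha>0$, form a connected open parameter set.

A conditional independence is a family of identities between densities that are real analytic in these parameters. It therefore holds either for all parameters or only on a null set. It suffices to violate, at one parameter value, each independence between two vertices that are d-connected given some set.

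By [15], there is a positive faithful distribution with the same factor levels and a binary target $Y'$. It violates the independence in question, at some value $Y'=y'$ if the target is involved. Keep its factor tables, and take $m=\alpha g$ with $\alpha>0$ determined by
$$\exp\big(-\tfrac12\alpha(pa)^2\,g^\top\Omega^{-1}g\big)=P(Y'=y'\mid pa).$$
The joint density of $(\mathbf V,\mathbf Y)$ at $\mathbf Y=0$ is then proportional to $P(\mathbf V,Y'=y')$. The independence identity fails there and, by continuity, in a neighborhood. Faithful parameters are therefore dense. □

**Proof of Corollary 1.** Directed paths between factors are unique, so $B(X)=Pa(X)$ for every factor $X$.

Take distinct factors $X,X'$, labeled so that $X'$ is not a descendant of $X$. After $X$ is deleted from the forest, all their common ancestors lie in the component containing $X'$. This component contains at most one neighbor of $X$. Hence all common ancestors, if there are any, are ancestors of one parent of $X$, and $\mathcal S(X)\cap\mathcal S(X')=\emptyset$.

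Let $e_X$ be the summand in the corollary. For the Hoeffding weights of any model, (2) now gives
$$\sum_Xe_X\le\sum_{S\not\ni\mathbf Y}w_S=\frac{\operatorname{tr}\operatorname{Cov}(m)}{\operatorname{tr}\Sigma_{\mathbf Y}}\le1.$$

Conversely, put $w_{\{X\}}=e_X$ and $w_{\{\mathbf Y\}}=1-\sum_Xe_X$. Then (2) holds at every factor. It also holds at $\mathbf Y$, because $B(\mathbf Y)$ is the set of root factors and $w_{\{R\}}=s_R$ for each of them. The model constructed from these weights has $\operatorname{tr}\operatorname{Cov}(m)/\operatorname{tr}\Sigma_{\mathbf Y}=\sum_Xe_X$. □

**Proof of Theorem 3.** If $Z$ d-separates $X$ from $\mathbf Y$, then $E[\mathbf Y\mid X]=E[E[\mathbf Y\mid Z]\mid X]$, so $s_X\le s_Z$. This proves necessity.

For sufficiency, fix $X\in\mathbf X_{sig}$ and put $S=An(X)\cap An(\mathbf Y)$. Let $b^X$ be the indicator vector of the set consisting of $X$, $\mathbf Y$, and all bottlenecks $Z$ of $X$ or $\mathbf Y$ with $S\subseteq An(Z)$.

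If $b^X_U=1$, then either $S\in\mathcal S(U)$ or $S\subseteq An(Z)$ for some $Z\in B(U)$. In the second case, $b^X_Z=1$ by Lemma A1(2). Hence $b^X$ satisfies (2) with $w_S=1$.

Every factor $Z\ne X$ with $b^X_Z=1$ d-separates $X$ from $\mathbf Y$. Indeed, if $Z$ is a bottleneck of $X$, then $X$ is a function of $Z$ and the noises of $An(X)\setminus An(Z)$. This set is disjoint from $An(Z)\cup An(\mathbf Y)$. Thus $X$ and $\mathbf Y$ are independent given $Z$ in every model, including a faithful one. The case of a bottleneck of $\mathbf Y$ is symmetric.

Under the stated condition, the only factors in the support of $b^{X_i}$ are therefore $X_i$ and some of $X_1,\dots,X_{i-1}$. Let $s=\sum_i\lambda_ib^{X_i}$, where the $\lambda_i$ are proportional to $2^{-i}$ and sum to one. Then $\lambda_i\le s_{X_i}<2\lambda_i$, which gives the required strict order.

If no single observed factor d-separates $X$ from $\mathbf Y$, then $X$ is the only factor in the support of $b^X$. Convex combinations thus put these factors in any order. In both cases, Proposition 1 preserves the strict inequalities in a regular model. □

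**Proof of Theorem 4.** *Statement 1.* For each $S$, we find a nonempty $S'\subseteq An(S)$ with at most one non-root such that $S\in\mathcal S(X)$ implies $S'\in\mathcal S(X)$. Moving the weight of $S$ to $S'$ then preserves feasibility.

Let $R_S$ be the set of roots in $An(S)$. Let $\mathcal Z$ consist of the vertices $Z$ such that $R_S\subseteq An(Z)$ and $Z\in B(X)$ for some $X$ with $S\in\mathcal S(X)$. If $\mathcal Z$ is empty, take $S'=R_S$.

Otherwise, for each such $Z$ and $X$, choose $u_Z\in S\setminus An(Z)$. A directed path from a root through $u_Z$ to $X$ starts in $An(Z)$. It therefore contains $Z$, necessarily before $u_Z$. Hence $Z\in An(S)$.

Let $Z'\in\mathcal Z$ be another member, with $Z'\in B(X')$ and $S\in\mathcal S(X')$. There is a directed path from $R_S$ through $Z$ to $X'$, and it must contain $Z'$. So $\mathcal Z$ is totally ordered by ancestry. If $Z^*$ is its last member, then $u_{Z^*}$ lies outside $An(Z)$ for every $Z\in\mathcal Z$, and $S'=R_S\cup\{u_{Z^*}\}$ has the required property. The count of sets is immediate, and the running time follows from linear programming.

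*Statement 2.* A feasible system (2) has a basic solution with at most $|\mathbf X|+2$ nonzero weights. Guessing their sets and solving a linear program shows membership in NP.

Given an undirected graph $\Gamma$ on $\{1,\dots,n\}$, create observed roots $R_0,R_1,\dots,R_n$. For $1\le i\le n$, create observed factors $Z_i,X_i$ with
$$Pa(Z_i)=\{R_0\}\cup\{R_j: j\ne i\text{ is a vertex of }\Gamma\text{ not adjacent to }i\},\qquad Pa(X_i)=\{Z_i,R_i\}.$$
Make every factor a parent of $\mathbf Y$. Then $B(X_i)=\{Z_i,R_i\}$, and $B(\mathbf Y)$ is the set of roots. Consider the face of $\mathcal P(\mathcal G)$ on which all roots and all $Z_i$ have score zero.

Suppose that $S\in\mathcal S(X_i)\cap\mathcal S(X_j)$ with $i\ne j$. Since $S\not\subseteq An(Z_i)$ and $X_i\notin An(X_j)$, we have $R_i\in S\subseteq An(X_j)$. Thus $i$ and $j$ are not adjacent, and $\{i:S\in\mathcal S(X_i)\}$ is stable for every $S$. By (2), the vector $(s_{X_i})$ is dominated by a point of $\mathrm{STAB}(\Gamma)$. As subsets of stable sets are stable, it belongs to $\mathrm{STAB}(\Gamma)$.

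Conversely, for a nonempty stable set $I$, the set $\{R_0\}\cup\{R_i:i\in I\}$ belongs to $\mathcal S(\mathbf Y)$ and to $\mathcal S(X_i)$ for every $i\in I$. Putting all weight on it shows that the indicator of $I$ lies in the face. For $I=\emptyset$, use $\{\mathbf Y\}$. The face is therefore $\mathrm{STAB}(\Gamma)$, and NP-hardness follows from [16]. □
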